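\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\let\leq\leqslant
\let\geq\geqslant

\title{A Short Proof of Scalable $\delta$-Level Coherent State Synchronization\\ under Bounded Matched Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nojavanzadeh, Liu, Saberi and Stoorvogel showed that an adaptive protocol with a dead zone, designed from the agent model and a tolerance $\delta$ alone, eventually keeps the local disagreement of every agent within $\delta$. The agents are identical, linear and stabilizable, they measure relative states over an arbitrary fixed directed graph, and the disturbances are bounded and enter through the input channel. We give a short, self-contained proof of this theorem, including the boundedness of the adaptive gains. One Lyapunov function replaces the repeated sorting of the gains and the induction over the agents in the original argument. The proof also excludes finite escape times and applies to Filippov solutions.
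\end{abstract}

\section{Introduction}

In a multi-agent system (MAS), the coupling gain needed for synchronization depends on the communication graph, which an individual agent does not know. Adaptive protocols avoid this difficulty by letting each agent raise its own gain in response to the disagreement it measures. On a directed graph they are hard to analyze, since the gains of different agents can grow at unrelated rates. Three lines of work are relevant here.
\begin{enumerate}
\item \emph{Adaptation without disturbances.} Li, Wen, Duan and Ren \cite{li} achieve leader--follower consensus on directed graphs by multiplying each adaptive gain by a function of the local error. Sun, Rantzer, Li and Robertsson \cite{sun} use diagonal dominance to study diagonal adaptive gains acting through a nonsingular H-matrix.
\item \emph{Adaptation with leakage.} Lv, Li, Duan and Feng \cite{lv} obtain ultimate boundedness under bounded disturbances. Their error bound depends on the graph and on the size of the disturbances.
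\item \emph{Adaptation with a dead zone.} Stopping the adaptation when the error is small is a classical device \cite{peterson,ilchmann}. Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{nlss} use it for identical stabilizable linear agents with full-state coupling and bounded matched disturbances. They reach any prescribed level of coherency $\delta$, on every directed graph, without knowing a bound on the disturbances.
\end{enumerate}

This paper concerns the last result, \cite[Theorem 1]{nlss}. We know of no proof other than the original one; the recent noncollaborative extension to output synchronization \cite[Theorem 1]{ssn} is obtained by adapting the same lemmas. The hard part is to show that the gains stay bounded. The proof in \cite{nlss} uses an energy weighted by the inverse gains, which says little about agents whose gains are much larger than the smallest one. This has two costs.
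\begin{itemize}
\item \emph{Sorting.} After a preliminary bound on their growth, the diverging gains are put in order at every integer time, and the resulting jumps have to be estimated.
\item \emph{Induction.} A separate Lyapunov function is built for each initial segment of that order. These functions are compared with each other and bounded recursively.
\end{itemize}

The contribution of this paper is twofold.
\begin{enumerate}
\item We prove the theorem, for the same protocol and under the same assumptions, without either step. Let $U$ be the energy weighted by the inverse gains and $W$ the energy weighted by the gains themselves. A bound on $W$ controls all agents with diverging gains at once. The derivative of $W$ contains one harmful term, caused by the adaptation, and the dissipation of $U$ cancels it in the function
\[
  U+\log(1+\eps W).
\]
No growth bound for the gains and no comparison between different gains is needed.
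\item The argument works on the maximal interval of existence and allows sliding on the boundary of the dead zone. Global existence of solutions is therefore part of the conclusion.
\end{enumerate}

Several ingredients are borrowed. From \cite{nlss} we take the distinction between bounded and unbounded gains, the splitting of signals into bounded and square-integrable parts, the coordinates $\hat x$ used below, and the energy $U$. Gain-weighted energies like $W$ appear in \cite{li,lv}, where an extra state-dependent term in the protocol absorbs the harmful term. The protocol of \cite{nlss} has no such extra term. Weighting the agents by a left null vector of the Laplacian is standard \cite{qu}. Logarithmic Lyapunov functions are common in adaptive control \cite{kkk}. Here the logarithm encodes a Gronwall argument in which one energy estimate controls the growth rate in a second, as for the two-dimensional Navier--Stokes equations \cite{temam}. What we add is the coupling of $U$ and $W$. Since the protocol is unchanged, we refer to \cite[Section IV]{nlss} for numerical examples.

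\subsection*{Preliminaries on graph theory}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. If $v$ is a stack of vectors $v_i$, one for each agent, and $M=[m_{ij}]$ is a matrix indexed by the agents, then $Mv$ denotes the stack with blocks $(Mv)_i=\sum_j m_{ij}v_j$. This operation commutes with applying one fixed matrix to every block, and $\|Mv\|\leq\|M\|\|v\|$.

A weighted directed graph $\mathcal G$ on the nodes $1,\dots,N$ is given by weights $a_{ij}\geq0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. Its Laplacian $L=[\ell_{ij}]$ has entries $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\neq j$. A single node counts as strongly connected. Every nonempty graph has a \emph{basic bi-component}, meaning a strongly connected component that no edge enters, because the graph formed by the components is acyclic. We call a set of nodes \emph{closed} if no edge of $\mathcal G$ enters it from outside.

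By the Perron--Frobenius theorem, the Laplacian of a strongly connected graph has a left null vector whose entries are all positive.

\section{Problem formulation}

The MAS consists of the agents
\begin{equation}\label{agent}
  \dot x_i=Ax_i+Bu_i+Ew_i,\qquad i=1,\dots,N,
\end{equation}
with states $x_i\in\R^n$, inputs $u_i\in\R^m$ and disturbances $w_i$. Agent $i$ measures only
\begin{equation}\label{zeta}
  \zeta_i=\sum_{j=1}^N a_{ij}(x_i-x_j)=\sum_{j=1}^N\ell_{ij}x_j .
\end{equation}
The graph is fixed in time and otherwise arbitrary. The hypotheses and the objective are those of \cite{nlss}.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item The pair $(A,B)$ is stabilizable.
\item The disturbances are matched: $\im E\subset\im B$, so that $E=BX$ for some matrix $X$.
\item Each $w_i$ is measurable and bounded on $[0,\infty)$.
\end{enumerate}
\end{assumption}

\begin{definition}\label{def}
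Let $\delta>0$. The MAS achieves $\delta$-level coherent state synchronization if, for all bounded disturbances and along every closed-loop solution, there is a time $T$ such that $\|\zeta_i(t)\|\leq\delta$ for all $t>T$ and all $i$.
\end{definition}

\begin{remark}
As in the proof in \cite{nlss}, the time $T$ depends on the solution. This is unavoidable, since a sufficiently large disturbance can be switched on after any time fixed in advance.
\end{remark}

\begin{problem}\label{prob}
Given $(A,B)$ and $\delta>0$, find a protocol
\[
  \dot x_{i,c}=F(x_{i,c},\zeta_i),\qquad u_i=G(x_{i,c},\zeta_i),
\]
depending on these data only, that achieves $\delta$-level coherent state synchronization for every $N$ and every directed graph on $N$ nodes.
\end{problem}

\section{Protocol design}

We recall the design of \cite{nlss}.

\begin{tcolorbox}[colback=white]
\textbf{Step 1. The matrix $P$.} Let $P>0$ solve the Riccati equation
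\begin{equation}\label{are}
  A\T P+PA-PBB\T P+I=0,
\end{equation}
which is possible by stabilizability.

\textbf{Step 2. The threshold $d$.} Fix $d$ with
\begin{equation}\label{dchoice}
  0<d<\delta^2\lambda_{\min}(P).
\end{equation}

\textbf{Step 3. The protocol.} With $y_i=B\T P\zeta_i$ and $V_i=\zeta_i\T P\zeta_i$, set
\begin{equation}\label{protocol}
  u_i=-\rho_iy_i,\qquad
  \dot\rho_i=\begin{cases}\|y_i\|^2&\text{if }V_i\geq d,\\ 0&\text{if }V_i<d.\end{cases}
\end{equation}
\end{tcolorbox}

The adaptation law is discontinuous. By a \emph{solution} we mean a locally absolutely continuous function $(x,\rho)$ that satisfies \eqref{agent}, \eqref{zeta} and \eqref{protocol} almost everywhere, except that $\dot\rho_i$ may take any value in $[0,\|y_i\|^2]$ when $V_i=d$. This includes all Carath\'eodory and all Filippov solutions. The set-valued right-hand side is locally bounded, measurable in time and upper semicontinuous in the state, and it has nonempty compact convex values. Hence a solution starts from every initial state and extends to a maximal interval $[0,\tau)$, and it is unbounded if $\tau<\infty$ \cite[\S7]{filippov}. Below, solutions are maximal and differential inequalities hold almost everywhere.

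\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, let $\delta>0$, and let $d$ satisfy \eqref{dchoice}. For every $N$, every directed graph on $N$ nodes and all initial values $x_i(0)\in\R^n$, $\rho_i(0)\in\R$, each solution of \eqref{agent}, \eqref{zeta}, \eqref{protocol} exists on $[0,\infty)$, has bounded gains $\rho_i$, and satisfies
\begin{equation}\label{limsup}
  \limsup_{t\to\infty}V_i(t)\leq d,\qquad i=1,\dots,N.
\end{equation}
In particular, the protocol \eqref{protocol} solves Problem \ref{prob}.
\end{theorem}

\begin{proof}
The gains are bounded by Lemma \ref{gains} below. Lemma \ref{coherent} then gives $\tau=\infty$ and \eqref{limsup}. By \eqref{dchoice}, for large $t$ we have $\lambda_{\min}(P)\|\zeta_i\|^2\leq V_i<\delta^2\lambda_{\min}(P)$ for all $i$.
\end{proof}

Both lemmas use the following observations. From \eqref{agent}, \eqref{zeta} and $E=BX$,
\begin{equation}\label{zetadyn}
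  \dot\zeta_i=A\zeta_i+B\sum_{j=1}^N\ell_{ij}(u_j+Xw_j).
\end{equation}
With $\eta=1/\lambda_{\max}(P)$, equation \eqref{are} gives, for all vectors $v\in\R^n$ and $g\in\R^m$,
\begin{equation}\label{diss}
  2v\T P(Av+Bg)\leq-\eta\,v\T Pv+\|B\T Pv\|^2+2(B\T Pv)\T g .
\end{equation}
Finally, call a signal $g$ \emph{admissible} if $\|g\|^2\leq\beta+h$ for a constant $\beta>0$ and a function $h\geq0$ that is integrable on $[0,\tau)$. Bounded signals are admissible, and so are stacks and constant linear combinations of admissible signals. Moreover,
\begin{equation}\label{adm}
  \text{if $\rho_j$ is bounded, then $u_j$ is admissible.}
\end{equation}
Indeed, $\dot\rho_j\geq0$ is then integrable, and distinguishing $V_j>d$ from $V_j\leq d$ shows that $\|y_j\|^2\leq\dot\rho_j+d\|B\T PB\|$.

\begin{lemma}\label{coherent}
In the setting of Theorem \ref{main}, if all gains are bounded on $[0,\tau)$, then $\tau=\infty$ and \eqref{limsup} holds.
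\end{lemma}

\begin{proof}
The state $x$ solves a linear equation with bounded coefficients and bounded forcing, so $\tau=\infty$. Fix $i$. By \eqref{adm}, the signal $g=\sum_j\ell_{ij}(u_j+Xw_j)$ is admissible, say $\|g\|^2\leq\beta+h$. Put $\eps=\eta d/(2\beta)$. Wherever $V_i>d$ we have $\|y_i\|^2=\dot\rho_i$, so \eqref{zetadyn} and \eqref{diss} give
\[
  \dot V_i\leq-\eta d+(1+\eps^{-1})\|y_i\|^2+\eps\|g\|^2
  \leq-\tfrac12\eta d+\bigl[(1+\eps^{-1})\dot\rho_i+\eps h\bigr].
\]
The bracket is integrable, and Lemma \ref{scalar} in the appendix yields \eqref{limsup}.
\end{proof}

The next lemma is the core of the theorem. It replaces Lemmas 2 and 3 of \cite{nlss}, together with the results on monotonicity and comparison of Lyapunov functions that support them.

\begin{lemma}\label{gains}
In the setting of Theorem \ref{main}, all gains are bounded on $[0,\tau)$.
\end{lemma}

\begin{proof}
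Suppose not. Gains are nondecreasing, so each unbounded gain tends to $+\infty$ as $t\to\tau$. Let $\C$ be a basic bi-component of the subgraph induced by the agents with unbounded gains. Then $\C$ is strongly connected, and every edge of $\mathcal G$ that enters $\C$ comes from an agent with bounded gain. From now on, $i$ ranges over $\C$ and all stacks are taken over $\C$. Let $M=[\ell_{ij}]_{i,j\in\C}$ and $\mu=\|M\|$, and take $\alpha_i\in(0,1]$ and $\gamma>0$ from Lemma \ref{graph} in the appendix.

\smallskip\noindent\emph{Coordinates.} There are $\hat x$ and an admissible $f$ such that
\begin{equation}\label{hatx}
  \zeta=M\hat x,\qquad \dot{\hat x}_i=A\hat x_i+B(u_i+f_i).
\end{equation}
If $\C$ is closed, take $\hat x_i=x_i$ and $f_i=Xw_i$. Otherwise $M$ is invertible by Lemma \ref{graph}. In that case \eqref{zetadyn} reads $\dot\zeta_i=A\zeta_i+B(Mu+g)_i$, where
\[
  g_i=\sum_{j\notin\C}\ell_{ij}u_j+\sum_{j=1}^N\ell_{ij}Xw_j
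\]
is admissible by \eqref{adm}, and we take $\hat x=M^{-1}\zeta$ and $f=M^{-1}g$.

Write $\|f\|^2\leq\beta+h$ with $h\geq0$ integrable, put $\kappa=2\mu^2/\gamma$, and choose $\eps>0$ with
\begin{equation}\label{eps}
  (2+\mu^2)\eps\leq\gamma,\qquad (1+\kappa)\beta\eps\leq\eta/2 .
\end{equation}
We work on an interval $[t_0,\tau)$ on which $\rho_i\geq1/\eps$ for all $i\in\C$. There the weights $q_i=\alpha_i/\rho_i$ are nonincreasing and lie in $(0,\eps]$. Define
\[
  \xi_i=\hat x_i-c,\qquad z_i=B\T P\xi_i,\qquad
  c=\begin{cases}\sum_iq_i\hat x_i\big/\sum_iq_i&\text{if $\C$ is closed},\\ 0&\text{otherwise.}\end{cases}
\]
The rows of $M$ sum to zero when $\C$ is closed. So in both cases $M\xi=\zeta$, and therefore
\begin{equation}\label{key}
  Mz=y,\qquad q_iu_i=-\alpha_i(Mz)_i .
\end{equation}
If $\C$ is closed, then $\sum_iq_iz_i=0$ by the choice of $c$, and $\sum_iq_iu_i=0$ by \eqref{key} and Lemma \ref{graph}. Hence, in both cases, inequality \eqref{coercive} of that lemma applies to $v=z$ and to $v=u$.

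\smallskip\noindent\emph{Two energies.} Let
\[
  U=\sum_i\frac{\alpha_i}{\rho_i}\,\xi_i\T P\xi_i,\qquad
  W=\sum_i\alpha_i\rho_i\,\zeta_i\T P\zeta_i .
\]
By \eqref{hatx}, $\dot\xi_i=A\xi_i+B(u_i+f_i)+(Ac-\dot c)$. The last term contributes nothing to $\dot U$, because either $c\equiv0$ or $\sum_iq_i\xi_i=0$. Using $\dot q_i\leq0$, \eqref{diss} and \eqref{key}, and then \eqref{coercive}, we find
\begin{align}
  \dot U&\leq-\eta U+\sum_iq_i\bigl(\|z_i\|^2+2z_i\T f_i\bigr)-2\sum_i\alpha_iz_i\T(Mz)_i\nonumber\\
  &\leq-\eta U+(2\eps-\gamma)\|z\|^2+\eps\|f\|^2\nonumber\\
  &\leq-\eta U-\eps\|y\|^2+\eps\|f\|^2.\label{Udot}
\end{align}
The last line uses \eqref{eps} and $\|y\|\leq\mu\|z\|$.

Also by \eqref{hatx}, $\dot\zeta_i=A\zeta_i+B(Mu+Mf)_i$. Using \eqref{diss} and $\rho_iy_i=-u_i$, and then \eqref{coercive} and $\dot\rho_i/\rho_i\leq\eps\|y\|^2$, we find
\begin{align}
  \dot W&\leq\sum_i\alpha_i\dot\rho_iV_i-\eta W+\sum_iq_i\|u_i\|^2-2\sum_i\alpha_iu_i\T(Mu+Mf)_i\nonumber\\
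  &\leq(\eps\|y\|^2-\eta)W+(\eps-\gamma)\|u\|^2+2\mu\|u\|\|f\|\nonumber\\
  &\leq(\eps\|y\|^2-\eta)W+\kappa\|f\|^2.\label{Wdot}
\end{align}
The last line uses $\eps\leq\gamma/2$ and $2\mu\|u\|\|f\|\leq\frac\gamma2\|u\|^2+\kappa\|f\|^2$.

\smallskip\noindent\emph{The contradiction.} Set $\Phi=U+\log(1+\eps W)$. Since $\eps W/(1+\eps W)\leq1$, the term $-\eps\|y\|^2$ in \eqref{Udot} absorbs the contribution of $\eps\|y\|^2W$ in \eqref{Wdot}. With \eqref{eps} this leaves
\[
  \dot\Phi\leq-\eta\Bigl(U+\frac{\eps W}{1+\eps W}\Bigr)+\frac\eta2+(1+\kappa)\eps h .
\]
If $\Phi>2$, then $U\geq1$ or $\eps W\geq1$. The expression in large parentheses is then at least $1/2$, so $\dot\Phi\leq(1+\kappa)\eps h$. By Lemma \ref{scalar}, $\Phi$ is bounded, and hence so is $W$. For $i\in\C$ it follows that
\[
  V_i\leq\frac{W}{\alpha_i\rho_i}\to0\qquad\text{as }t\to\tau .
\]
Thus $V_i<d$ from some time on, and from that time $\rho_i$ is constant. This contradicts $\rho_i\to\infty$.
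\end{proof}

\section{Conclusion}

We have reproved the theorem of \cite{nlss} for identical stabilizable linear agents with full-state coupling, bounded matched disturbances and an arbitrary fixed directed graph. If some gains diverged, the function $U+\log(1+\eps W)$ would drive a group of the corresponding agents into the dead zone, where their gains cannot grow. We have not treated unmatched disturbances, measurement noise or partial-state coupling. It would be natural to try the same function on the output synchronization protocols of \cite{ssn}.

\section*{Appendix}

The two facts below are elementary, and we include their proofs for completeness.

\begin{lemma}\label{graph}
Let the node set $\C$ induce a strongly connected subgraph of $\mathcal G$, and let $M=[\ell_{ij}]_{i,j\in\C}$. There are $\alpha_i\in(0,1]$, $i\in\C$, and $\gamma>0$ for which the inequality
\begin{equation}\label{coercive}
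  2\sum_{i\in\C}\alpha_iv_i\T(Mv)_i\geq\gamma\|v\|^2
\end{equation}
holds for the following stacks $v$ of vectors $v_i\in\R^m$.
\begin{enumerate}
\item If $\C$ is not closed, it holds for all $v$. In particular, $M$ is invertible.
\item If $\C$ is closed, it holds whenever $0$ lies in the convex hull of the $v_i$. In this case, moreover, $\sum_i\alpha_i(Mv)_i=0$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha$ be a positive left null vector of the Laplacian of the induced subgraph, scaled so that $\alpha_i\leq1$. Then
\begin{equation}\label{balance}
  \sum_{i,j\in\C}\alpha_ia_{ij}(p_i-p_j)=0
\end{equation}
for any scalars or vectors $p_i$. With $b_i=\sum_{j\notin\C}a_{ij}$ we have $(Mv)_i=b_iv_i+\sum_{j\in\C}a_{ij}(v_i-v_j)$. If $\C$ is closed, all $b_i$ vanish, and \eqref{balance} gives the last assertion.

Next, $2v_i\T(v_i-v_j)=\|v_i-v_j\|^2+\|v_i\|^2-\|v_j\|^2$. By \eqref{balance} with $p_i=\|v_i\|^2$, the left side of \eqref{coercive} therefore equals
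\[
  \sum_{i,j\in\C}\alpha_ia_{ij}\|v_i-v_j\|^2+2\sum_{i\in\C}\alpha_ib_i\|v_i\|^2 .
\]
This form is nonnegative. If it vanishes, all $v_i$ coincide by strong connectivity. Their common value is zero: in the first case because some $b_i>0$, and in the second by the condition on the convex hull. In either case the stacks under consideration form a closed cone, and \eqref{coercive} follows by compactness of its intersection with the unit sphere.
\end{proof}

\begin{lemma}\label{scalar}
Let $\phi$ be locally absolutely continuous on $[t_0,\tau)$, let $h\geq0$ be integrable there, and let $\theta\in\R$ and $\sigma\geq0$. Suppose that $\dot\phi\leq h-\sigma$ almost everywhere on the set where $\phi>\theta$. Then $\phi$ is bounded above. If $\tau=\infty$ and $\sigma>0$, then also $\limsup_{t\to\infty}\phi(t)\leq\theta$.
\end{lemma}

\begin{proof}
For $t_0\leq s\leq t<\tau$ we have
\[
  \phi(t)\leq\max\{\theta,\ \phi(s)-\sigma(t-s)\}+\int_s^\tau h(r)\,\mathrm dr .
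\]
This is trivial if $\phi(t)\leq\theta$. Otherwise, integrate $\dot\phi$ from the last time in $[s,t]$ at which $\phi\leq\theta$, or from $s$ if there is no such time. Taking $s=t_0$ proves the first claim. Letting $t\to\infty$ and then $s\to\infty$ proves the second.
\end{proof}

\end{document}
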